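# Low-Variance Gradient Approximation for Traces of Matrix Functions from a Single Lanczos Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients of trace objectives $\operatorname{tr}f(A(\theta))$ are usually estimated by differentiating random quadratic forms. The Lanczos depth $m$ then controls the bias, and further probes are needed to reduce the variance. We show that depth can do both. We change the small sensitivity matrix in the projected Lanczos gradient of Singh, Barros and Li, at no extra cost in matrix–vector products. The resulting estimator of $f'(A)$ has bias at most the best degree-$(m-1)$ approximation error of $f'$. Its mean entrywise variance is $O(1/m)$ whenever the eigenvalues are spread out at resolution $1/m$. For a limiting spectral density $\rho$ on $[-1,1]$, suitable parameters make the variance asymptotic to
$$
\frac{\pi}{m}\int_{-1}^1 f'(x)^2\rho(x)^2\sqrt{1-x^2}\,dx .
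$$
Under regularity conditions on $\rho$, we prove matching lower bounds for all adaptive matrix–vector algorithms. After centering $f'$, the formula is optimal for every $f$ up to a factor depending only on $\rho$. The factor tends to one for rapidly oscillating $f'$ and for narrow spectral windows.

## 1 Introduction

Log-determinants, electronic free energies and many network statistics have the form $\operatorname{tr}f(A(\theta))$ with $A(\theta)$ large and symmetric. Their gradients are linear functionals of $f'(A)$. When each site or edge carries its own parameter, many entries of this matrix must be estimated at once. The standard approach differentiates $u^\top f(A)u$ for random probes $u$ and averages the results [1, 4, 6]. If approximating $f'$ requires degree $d$, entrywise variance $\varepsilon^2$ typically costs on the order of $d\,\varepsilon^{-2}$ matrix–vector products.

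Singh, Barros and Li [1] approximate the gradient for one probe by $VGV^\top$. Here $V$ is the Lanczos basis, and $G$ is a small dense matrix built from the divided differences of $f$ at the Ritz values. In this formulation $G$ is computed separately from the recurrence, so it can be changed freely. This suggests a question. *For a trace objective, which $G$ should be used, and how little variance can one Lanczos run achieve?*

The divided differences are the right choice for an individual quadratic form. The expected gradient, however, depends only on the diagonal of the divided-difference kernel, and the rest contributes noise. We suppress that part with a polynomial taper that equals one on the diagonal.

The results are as follows.

- We construct an estimator whose mean is exactly a prescribed polynomial approximation of $f'(A)$, and we bound its variance for every matrix and parameter direction. For spread-out spectra, the cost $d\,\varepsilon^{-2}$ becomes $O(d+\varepsilon^{-2})$.
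- We determine the limiting variance, including its constant.
- We prove lower bounds for all adaptive algorithms, including those that use several probes or know the spectrum. A single run is optimal up to a constant independent of $f$, and asymptotically optimal for high-frequency $f'$.

## 2 Problem setup and model assumptions

### 2.1 Problem setup

Let $A=A(\theta)\in\mathbb R^{n\times n}$ be symmetric. After a fixed affine rescaling, its spectrum lies in $\mathcal I=[-1,1]$. For $f\in C^1(\mathcal I)$,
$$
\partial_\theta\operatorname{tr}f(A)=\operatorname{tr}\bigl(f'(A)E\bigr),\qquad E=\partial_\theta A .
$$
A random matrix $X$ with $\mathbb EX\approx f'(A)$ therefore gives a gradient estimate $\operatorname{tr}(XE)$ in every direction. Its *mean entrywise variance* is
$$
\mathcal V(X)=n^{-2}\,\mathbb E\|X-\mathbb EX\|_F^2 .
$$
We write $\Pi_d$ for the polynomials of degree at most $d$, and $\mathcal E_d=\min_{q\in\Pi_d}\|f'-q\|_\infty$. Supremum norms are taken over $\mathcal I$ or $\mathcal I^2$.

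Let $\mu_j$ be the spectral measure of $A$ at the coordinate vector $e_j$, so that $\mu_A=n^{-1}\sum_j\mu_j$ is the eigenvalue distribution. We measure the concentration of a probability measure $\nu$ on $\mathcal I$ by
$$
\gamma_\ell(\nu)=\sup_{s\in\mathbb R}\ \nu\{x:\ s\le\arccos x\le s+\pi/\ell\}.
$$
The arcsine law $d\omega=dx/(\pi\sqrt{1-x^2})$ has $\gamma_\ell(\omega)=1/\ell$.

Statements with $n\to\infty$ assume that
$$
\mu_A\to\mu\ \text{ weakly},\qquad d\mu=\rho\,dx=w\,d\omega,\qquad w\in C(\mathcal I). \tag{1}
$$
In that setting we define
$$
\Sigma(g)^2=\int g^2w^2\,d\omega=\pi\int_{-1}^1g(x)^2\rho(x)^2\sqrt{1-x^2}\,dx .
$$

### 2.2 Matrix-free access model

An *$m$-product algorithm* chooses vectors $x_1,\dots,x_m$, observes $Ax_1,\dots,Ax_m$, and returns a matrix $X$, possibly in factored form. Each query and the output may be any measurable function of the earlier answers and a random seed. The parameter gradient is then obtained by contracting $X$ with $\partial_\theta A$ through vector–Jacobian products (VJPs). Our estimator needs $m$ VJPs, while the lower bounds allow any number. Arithmetic is exact throughout.

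## 3 Background

### 3.1 Projected Lanczos gradients

For a function $k$ on $\mathcal I^2$ and $A=U\operatorname{diag}(\lambda)U^\top$, set
$$
k\{A\}(E)=U\bigl([k(\lambda_i,\lambda_j)]_{ij}\circ U^\top EU\bigr)U^\top .
$$
This linear map is self-adjoint in the Frobenius inner product and has norm at most $\|k\|_\infty$. We call $k$ a *kernel* if it is real, continuous and symmetric. The *degree* of a polynomial kernel means its degree in each variable. The Fréchet derivative of $f$ is $L_f(A,E)=F\{A\}(E)$, where
$$
F(x,y)=\int_0^1f'\bigl((1-t)x+ty\bigr)\,dt .
$$

Let $m$ Lanczos steps from $u$ produce the basis $V$ and the tridiagonal matrix $T$, stopping early if the Krylov subspace becomes invariant. Define
$$
X_k=VG_kV^\top,\qquad G_k=\|u\|^2\,k\{T\}(e_1e_1^\top). \tag{2}
$$
This is Kressner's Krylov approximation of a bivariate matrix function [3]. The choice $k=F$ gives the Fréchet approximation of Kandolf et al. [2] and the projected gradient of [1]. Since $A^ju=\|u\|VT^je_1$ for $j<m$,
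$$
X_k=k\{A\}(uu^\top)\quad\text{for every polynomial kernel of degree at most }m-1. \tag{3}
$$

### 3.2 Variance reduction and lower bounds

Entry estimators [5] and differentiated trace estimators [1, 4, 6] average over probes. Their cost can be lowered by graph coloring when entries decay spatially [6], or by deflation when a few eigenvalues dominate [9]. Other methods distribute work over polynomial degrees [7, 8]. The construction below needs neither spatial decay nor low-rank structure.

The closest earlier ideas come from electronic-structure computation. Chen et al. [10] split a random vector into energy windows and discard the cross terms. Zhou and Yuan [11] average the density of a filtered random state over its time evolution. They analyze the infinite-time average and study finite times numerically. The idea of cancelling cross terms between different eigenvalues belongs to this line of work. We add an exactly unbiased realization at finite depth, its variance per matrix–vector product, and its optimality.

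Wimmer, Wu and Zhang [12] determined the optimal variance for scalar trace estimation from nonadaptive quadratic-form queries. Lower bounds for adaptive matrix–vector algorithms often proceed by simulation with a block Krylov method [13, 14]. The simulation in [13] replaces $m$ queries by order $m^2$ vectors, which is too many to yield a $1/m$ variance bound. We instead analyze the subspace that the algorithm actually reaches, using the invariant-subspace construction of Lax and Phillips [15].

## 4 Gradient approximation of traces of matrix functions

Throughout this section $u\sim\mathcal N(0,I)$. All proofs are in Appendix A.

### 4.1 Variance of the projected sensitivity

We begin with a Gaussian moment calculation. It shows that increasing $m$ does not remove the variance of $X_F$.

**Proposition 1 (Mean and variance of a kernel).** *Let $k$ be a kernel, let $g(x)=k(x,x)$, and let $Y=k\{A\}(uu^\top)$. Then $\mathbb EY=g(A)$. For symmetric $E$,*
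$$
\operatorname{Var}\operatorname{tr}(YE)=2\|k\{A\}(E)\|_F^2,\qquad
\mathcal V(Y)=\iint k^2\,d\mu_A\,d\mu_A+\frac1n\int g^2\,d\mu_A . \tag{4}
$$
*Moreover,*
$$
\mathcal V(X_F)^{1/2}\ \ge\ \|F\|_{L^2(\mu_A\otimes\mu_A)}-4\mathcal E_{m-1}. \tag{5}
$$

We therefore seek a polynomial kernel that approximates $f'$ on the diagonal and is small elsewhere.

### 4.2 Tapered gradient approximation

Fix integers $1\le\ell\le N$ and define
$$
a(s)=\frac{\sin((2N+1)s/2)}{(2N+1)\sin(s/2)},\qquad
b(s)=\left(\frac{\sin(\ell s/2)}{\ell\sin(s/2)}\right)^2 .
$$
With $a_\pm=a(s\pm t)$ and $b_\pm=b(s\pm t)$, the *taper* is
$$
\psi(\cos s,\cos t)=a_-(1-b_+)+a_+(1-b_-)+b_-b_+ . \tag{6}
$$
The terms $a_\pm$ average over steps of the Chebyshev recurrence. The factors $b_\pm$ correct this average so that $\psi(x,x)=1$ exactly.

Next fix an approximation $q\in\Pi_d$ of $f'$. We use two kernels whose diagonal is $q$. The first is the divided difference
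$$
h_1(x,y)=\int_0^1q\bigl((1-t)x+ty\bigr)\,dt . \tag{7}
$$
It has degree at most $d$, with $\|h_1\|_\infty\le\|q\|_\infty$ and $\|h_1-F\|_\infty\le\|q-f'\|_\infty$.

The second, $h_2$, adapts the doubling identities of the kernel polynomial method [16]. Expand $q$ in Chebyshev polynomials $\mathsf T_j$ and substitute
$$
\begin{aligned}
\mathsf T_{2j}&\mapsto2\mathsf T_j(x)\mathsf T_j(y)-1,\\
\mathsf T_{2j+1}&\mapsto \mathsf T_{j+1}(x)\mathsf T_j(y)+\mathsf T_j(x)\mathsf T_{j+1}(y)-\tfrac12(x+y).
\end{aligned} \tag{8}
$$
This kernel has degree at most $\lceil d/2\rceil$, and Lemma 7 shows that $\|h_2\|_\infty\le3\|q\|_\infty$.

**Theorem 2 (Bias and variance of the tapered gradient).** *Let $h$ be a polynomial kernel of degree at most $m-N-\ell$ with $h(x,x)=q(x)$, and let $X=X_{h\psi}$. For every symmetric $A$ with spectrum in $\mathcal I$,*
$$
\mathbb EX=q(A),\qquad
\operatorname{Var}X_{ij}\le12\|h\|_\infty^2\gamma_\ell(\mu_j),\qquad
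\mathcal V(X)\le12\|h\|_\infty^2\gamma_\ell(\mu_A). \tag{9}
$$
*For every symmetric $E$ and skew-symmetric $S$,*
$$
\operatorname{Var}\operatorname{tr}(XE)\le2\min\left\{\|h\{A\}(E)\|_F,\ \ \|h\|_\infty\Bigl(\|E-[A,S]\|_F+\frac{2\pi}{\ell}\|S\|_F\Bigr)\right\}^2 . \tag{10}
$$

The first bound in (10) says that tapering increases the variance in no direction. The second says that, as $\ell$ grows, only the part of $E$ that commutes with $A$ continues to contribute noise. The half-degree kernel leaves enough room for the taper without lengthening the run.

**Corollary 3 (Variance reduction at the same depth).** *Let $m\ge4$ and let $q$ be the best approximation of $f'$ in $\Pi_{m-1}$. Take $h=h_2$ and $N=\ell=\lfloor m/4\rfloor$. If $\gamma_\ell(\mu_A)\le C/\ell$, then*
$$
\|\mathbb EX-f'(A)\|_2\le\mathcal E_{m-1},\qquad
\mathcal V(X)\le\frac{108\,C\|q\|_\infty^2}{\lfloor m/4\rfloor}.
$$

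Spending almost all of the depth on $N$ gives the sharp constant.

**Theorem 4 (Limiting variance).** *Assume (1). For $m\ge27$, take $\ell=\lfloor m^{2/3}\rfloor$, $N=m-2\ell$ and $h=h_1$, with $q$ the best approximation of $f'$ in $\Pi_\ell$. Then $\|\mathbb EX-f'(A)\|_2\le\mathcal E_\ell\to0$, and*
$$
\lim_{m\to\infty}\ \lim_{n\to\infty}\ m\,\mathcal V(X)=\Sigma(f')^2 .
$$

We may also apply the estimator to $f(x)-\alpha x$ and add $\alpha I$, whose contraction with $\partial_\theta A$ is $\alpha\,\partial_\theta\operatorname{tr}A$. This replaces $\Sigma(f')$ by the centered value
$$
\Sigma_0(f')=\min_{\alpha\in\mathbb R}\Sigma(f'-\alpha).
$$

### 4.3 Optimality among adaptive algorithms

Let $A=O\Lambda_nO^\top$, where $O$ is a Haar-distributed orthogonal matrix. The diagonal matrices $\Lambda_n$ are deterministic, satisfy (1), and may be known to the algorithm. Fix $m$ and take an $m$-product algorithm for each $n$. Define their limiting variance and bias by
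$$
\mathcal V_\infty=\liminf_{n\to\infty}\frac{\mathbb E\|X-\mathbb E[X\mid A]\|_F^2}{n^2},\qquad
\beta^2=\limsup_{n\to\infty}\frac{\mathbb E\|\mathbb E[X\mid A]-f'(A)\|_F^2}{n}.
$$
The tapered gradient has $\beta\le\|q-f'\|_\infty$.

Call a sequence $f_1,f_2,\dots\in C^1(\mathcal I)$ *high-frequency* if the unit vectors $g_k=f_k'w/\Sigma(f_k')$ converge weakly to zero in $L^2(\omega)$ and do not concentrate at the endpoints:
$$
\lim_{\delta\downarrow0}\ \sup_k\int_{|x|>1-\delta}g_k^2\,d\omega=0 .
$$
Suppose $w>0$ on $(-1,1)$. Then one example is $f_k'(x)=\cos kx$. Another is any sequence of nonzero continuous windows $f_k'$ whose supports shrink to an interior point.

**Theorem 5 (Lower bound for adaptive algorithms).** *Assume (1), with $w(x)\ge c_1(1-x^2)^r$ for some $c_1>0$ and integer $r\ge0$.*

*(a) Suppose also that $w(x)\le c_2(1-x^2)^r$. For every $f\in C^1(\mathcal I)$, every $m$ and all $m$-product algorithms,*
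$$
\frac{c_2}{c_1}\sqrt{(2r+3)\,m\,\mathcal V_\infty}+\beta\|w\|_\infty^{1/2}\ \ge\ \Sigma_0(f').
$$

*(b) For every high-frequency sequence there are numbers $\epsilon_k\to0$ such that, for every $m$, all $m$-product algorithms for $f_k$ satisfy*
$$
\sqrt{m\,\mathcal V_\infty}+\beta\|w\|_\infty^{1/2}\ \ge\ (1-\epsilon_k)\,\Sigma(f_k').
$$

Consider methods whose bias tends to zero as $m\to\infty$. By (b), none of them improves the constant of Theorem 4 in the high-frequency limit. This includes block, restarted and multilevel methods. For the semicircle law, $w=2(1-x^2)$, so by (a) the centered single run is within a factor $5$ of the optimal limiting variance for every $f$.

Part (b) does need a restriction on $f$. For the semicircle law and $f'(x)=x$, we have $\Sigma_0(f')^2=1/4$. Averaging $\frac12(Auu^\top+uu^\top A)$ over $m$ probes gives $m\mathcal V_\infty=1/8$, by (4).

### 4.4 Practical implementation

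Only the kernel differs from the algorithm of [1].

**Algorithm 1.** Tapered gradient of $\operatorname{tr}f(A(\theta))$.

*Input:* depth $m$, integers $\ell\le N$, and a kernel $h$ as in Theorem 2.

1. Draw $u\sim\mathcal N(0,I)$ and run $m$ Lanczos steps to obtain $V=[v_1,\dots,v_m]$ and $T$.
2. Compute $T=Q\operatorname{diag}(\vartheta)Q^\top$ and $c=Q^\top e_1$.
3. Form $K_{ij}=h(\vartheta_i,\vartheta_j)\,\psi(\vartheta_i,\vartheta_j)$ and $G=\|u\|^2Q\bigl((cc^\top)\circ K\bigr)Q^\top$.
4. Return $\sum_j\nabla_\theta\bigl[(VGe_j)^\top A(\theta)v_j\bigr]$, holding $V$ and $G$ fixed.

**Complexity and memory.** The method uses $m$ matrix–vector products, $m$ VJPs, $O(nm^2+m^3)$ further operations and $O(nm+m^2)$ storage. Since $G$ depends only on $T$ and $\|u\|$, the blockwise replay of [1] applies unchanged.

**Other probes.** Theorem 2 also holds for Rademacher probes. Its proof uses only $\mathbb Euu^\top=I$ and $\operatorname{Var}(u^\top Mu)\le2\|M\|_F^2$ for symmetric $M$.

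## 5 Examples

The following comparisons are consequences of the theorems. We report no numerical experiments.

### 5.1 Log-determinants

Let $\mu$ be the semicircle law and $f(x)=\log(z-x)$ with $1<z\le2$. Put $\kappa=(z+1)/(z-1)$. The Chebyshev series of $f'$ reaches accuracy $\delta\le1/24$ at degree $d=O(\sqrt\kappa\log(\kappa/\delta))$.

Since $|F|\ge1/3$, (5) gives $\mathcal V(X_F)\ge1/36$ at every depth greater than $d$. Averaging such runs until the variance is $\varepsilon^2$ therefore costs $\Omega(d\,\varepsilon^{-2})$ products.

The logarithmic mean is at least the geometric mean, so
$$
F(x,y)^2w(x)w(y)\le\frac{4(1-x^2)(1-y^2)}{(z-x)(z-y)}\le16 .
$$
Hence $h_1(x,y)^2w(x)w(y)\le25$. With $\ell=N$, (4) and Lemma 6(iii) give $\lim_n\mathcal V(X)\le100/N$, uniformly in $\kappa$. The tapered gradient thus attains bias $\delta$ and variance $\varepsilon^2$ with
$$
m=d+2N=O\bigl(\sqrt\kappa\log(\kappa/\delta)+\varepsilon^{-2}\bigr).
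$$

### 5.2 Density matrices

For the free energy at temperature $t_0\le1$, the derivative $f'(x)=(1+e^{x/t_0})^{-1}$ is the Fermi function. It is analytic and bounded by one for $|\operatorname{Im}x|\le\pi t_0/2$. Degree $d=O(t_0^{-1}\log(2/(t_0\delta)))$ therefore gives accuracy $\delta\le1$.

Take $h=h_1$ and $N=\ell=\lceil48C\varepsilon^{-2}\rceil$, and suppose that $\gamma_\ell(\mu_j)\le C/\ell$ at every site. By (9), one run of depth $d+2\ell$ estimates every entry of the density matrix with bias at most $\delta$ and variance at most $\varepsilon^2$. This statement holds at finite $n$.

### 5.3 Propagators

Let $f'(x)=\cos kx$ and let $\mu$ be the semicircle law. Then $\Sigma(f')^2\to\frac12\int w^2\,d\omega=3/4$ as $k\to\infty$. By Theorems 4 and 5(b), the best limiting value of $m\mathcal V_\infty$ over all methods with vanishing bias tends to $3/4$. Here $F$ is already concentrated near the diagonal, so tapering gains less than in Section 5.1.

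## 6 Limitations and future work

Tapering gives no gain in directions that commute with $A$, such as a global shift or scale. It also gives little gain for diagonal entries when the eigenvectors are localized. The method requires an interval enclosing the spectrum. Its output approximates the trace gradient in expectation and does not approximate the gradient of a fixed quadratic form.

The lower bounds let $n\to\infty$ at fixed $m$ and concern the variance averaged over all entries. They do not restrict methods that exploit a known sparsity pattern or target a few known directions. For a fixed $f$, we determine the optimal variance only up to the factor in Theorem 5(a). Finding its exact value and analyzing the method in finite precision are left open.

## References

1. N. Singh, K. Barros, X. S. Li. Fast and stable gradient approximation for quadratic forms of Hermitian matrix functions. arXiv:2605.12801, 2026.
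2. P. Kandolf, A. Koskela, S. D. Relton, M. Schweitzer. Computing low-rank approximations of the Fréchet derivative of a matrix function using Krylov subspace methods. *Numer. Linear Algebra Appl.* 28, 2021.
3. D. Kressner. A Krylov subspace method for the approximation of bivariate matrix functions. In *Structured Matrices in Numerical Linear Algebra*, Springer, 2019.
4. N. Krämer, P. Moreno-Muñoz, H. Roy, S. Hauberg. Gradients of functions of large matrices. *NeurIPS*, 2024.
5. C. Bekas, E. Kokiopoulou, Y. Saad. An estimator for the diagonal of a matrix. *Appl. Numer. Math.* 57, 2007.
6. Z. Wang, G.-W. Chern, C. D. Batista, K. Barros. Gradient-based stochastic estimation of the density matrix. *J. Chem. Phys.* 148, 2018.
7. I. Han, H. Avron, J. Shin. Stochastic Chebyshev gradient descent for spectral optimization. *NeurIPS*, 2018.
8. E. Hallman, D. Troester. A multilevel approach to stochastic trace estimation. *Linear Algebra Appl.* 638, 2022.
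9. T. Chen, E. Hallman. Krylov-aware stochastic trace estimation. *SIAM J. Matrix Anal. Appl.* 44, 2023.
10. M. Chen, R. Baer, D. Neuhauser, E. Rabani. Energy window stochastic density functional theory. *J. Chem. Phys.* 151, 2019.
11. W. Zhou, S. Yuan. A time-dependent random state approach for large-scale density functional calculations. arXiv:2203.03465, 2022.
12. K. Wimmer, Y. Wu, P. Zhang. Optimal query complexity for estimating the trace of a matrix. *ICALP*, 2014.
13. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
14. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
15. P. D. Lax, R. S. Phillips. *Scattering Theory*. Academic Press, 1967.
16. A. Weiße, G. Wellein, A. Alvermann, H. Fehske. The kernel polynomial method. *Rev. Mod. Phys.* 78, 2006.
17. S. Rangan, P. Schniter, A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory* 65, 2019.
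18. Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory* 67, 2021.

## Appendix A. Proofs for Section 4

### A.1 Moments of a kernel estimator

*Proof of Proposition 1.* By linearity, $\mathbb EY=k\{A\}(I)=g(A)$. By self-adjointness, $\operatorname{tr}(YE)=u^\top k\{A\}(E)\,u$, which gives the first formula in (4).

In an eigenbasis of $A$ we have $Y_{ij}=k(\lambda_i,\lambda_j)u_iu_j$ with independent standard Gaussians $u_i$. The variance of $u_iu_j$ is $1$ for $i\ne j$ and $2$ for $i=j$. This gives the second formula.

For (5), form $h_1$ from the best approximation of $f'$ in $\Pi_{m-1}$. By (3),
$$
\|X_F-F\{A\}(uu^\top)\|_F\le\|X_{F-h_1}\|_F+\|(F-h_1)\{A\}(uu^\top)\|_F\le2\|u\|^2\mathcal E_{m-1}.
$$
Now $\mathcal V^{1/2}$ is a seminorm and $\mathbb E\|u\|^4\le3n^2$. Together with (4), this proves (5). ∎

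### A.2 Properties of the kernels

**Lemma 6 (Taper).** *The function $\psi$ is a polynomial kernel of degree at most $N+\ell-1$, with the following properties.*

*(i) $\psi(x,x)=1$ and $|\psi|\le1$.*

*(ii) For distinct $s,t\in[0,\pi]$ and $\tau=\pi/(\ell|s-t|)$, we have $|\psi(\cos s,\cos t)|\le\tau+\tau^4$.*

*(iii) $\|\psi\|_{L^2(\omega\otimes\omega)}\le N^{-1/2}+\ell^{-1}$.*

*(iv) If $N\to\infty$ and $\ell^2/N\to\infty$, then for every $\Xi\in C(\mathcal I^2)$,*
$$
N\iint\Xi\,\psi^2\,d\omega\,d\omega\to\int\Xi(x,x)\,d\omega(x).
$$

*Proof.* Let $a_j(s)=(2j+1)^{-1}\sum_{|p|\le j}e^{\mathrm ips}$. Then $a=a_N$, and
$$
b=\ell^{-2}\sum_{j=0}^{\ell-1}(2j+1)a_j
$$
is a convex combination of $a_0,\dots,a_{\ell-1}$. In particular $0\le b\le1$. The right side of (6) is a trigonometric polynomial of degree at most $N+\ell-1$ in each variable. It is even in each variable and symmetric under their exchange. This proves the first assertion. We will also use
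$$
|a(s)|\le\frac{\pi}{(2N+1)|s|},\qquad b(s)\le\Bigl(\frac{\pi}{\ell|s|}\Bigr)^2,\qquad0<|s|\le\pi . \tag{11}
$$

(i) At $s=t$ we have $a_-=b_-=1$, so $\psi=1$.

Next we show that $|a|\le(1+b)/2$. For $2\pi/(2N+1)\le|s|\le\pi$, (11) gives $|a|\le1/2$. For smaller $|s|$, the decrease of $(\sin y)/y$ on $[0,\pi]$ gives $0\le a_N\le a_j$ for $j\le N$, and hence $0\le a\le b$. It follows that
$$
|\psi|\le\tfrac12(1+b_-)(1-b_+)+\tfrac12(1+b_+)(1-b_-)+b_-b_+=1 .
$$

(ii) The distance from $s+t$ to $2\pi\mathbb Z$ is at least $|s-t|$. By (11), $|a_\pm|\le\tau/2$ and $b_\pm\le\tau^2$.

(iii) Let $s,t$ be independent and uniform on the circle. Their cosines have law $\omega$, and $s-t$, $s+t$ are again independent and uniform modulo $2\pi$. We have
$$
\mathbb Ea^2=\frac1{2N+1},\qquad\mathbb Eb^2\le\mathbb Eb=\frac1\ell,\qquad\mathbb E[a(1-b)]=\frac{1-b(0)}{2N+1}=0 .
$$
The last identity holds because $\deg b\le N$. The first two terms of (6) are therefore orthogonal, and each has squared norm at most $1/(2N+1)$. The third has norm $\mathbb Eb^2\le1/\ell$.

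(iv) The same identities give
$$
\|\psi-a_--a_+\|_{L^2}\le2(N\ell)^{-1/2}+\ell^{-1}=o(N^{-1/2}).
$$
By (11) and $|a|\le1$, we also have $\mathbb E|a_-a_+|=(\mathbb E|a|)^2=O(N^{-2}\log^2N)$. We may thus replace $\psi^2$ by $a_-^2+a_+^2$. Since $(2N+1)a^2$ is a Fejér kernel, each of these two terms contributes $\frac12\int\Xi(x,x)\,d\omega$ in the limit. ∎

**Lemma 7 (Half-degree kernel).** *The kernel (8) satisfies $h_2(x,x)=q(x)$ and $\|h_2\|_\infty\le3\|q\|_\infty$.*

*Proof.* Split $q=q_e+q_o$ into even and odd parts, and put $p(y,c)=q_e(y)+c\,q_o(y)$. For $|y|,|c|\le1$, this is a convex combination of $q(y)$ and $q(-y)$, so $|p(y,c)|\le\|q\|_\infty$. With $c_\pm=\cos((s\pm t)/2)$,
$$
h_2(\cos s,\cos t)=p(c_+,c_-)+p(c_-,c_+)-p(1,c_+c_-).
$$
Indeed, both sides are linear in $q$, and they agree for $q=\mathsf T_{2j}$ and $q=\mathsf T_{2j+1}$ by the cosine addition formulas. The norm bound follows. At $s=t$ we have $c_-=1$, and the last two terms cancel, leaving $q(\cos s)$. ∎

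### A.3 Upper bounds

*Proof of Theorem 2.* The kernel $k=h\psi$ has degree at most $m-1$ and diagonal $q$. By (3) and Proposition 1, $\mathbb EX=q(A)$ and (4) applies to $X$.

Fix $x=\cos s$ and a probability measure $\nu$ on $\mathcal I$. Cover each side of $s$ by consecutive intervals of length $\pi/\ell$. Lemma 6(i) and (ii) give
$$
\int\psi(x,y)^2\,d\nu(y)\le2\gamma_\ell(\nu)\Bigl(2+\sum_{j\ge2}(j^{-1}+j^{-4})^2\Bigr)\le6\gamma_\ell(\nu). \tag{12}
$$
Taking $E=\frac12(e_ie_j^\top+e_je_i^\top)$ in (4) yields
$$
\operatorname{Var}X_{ij}\le2\|k\{A\}(e_ie_j^\top)\|_F^2=2\iint k^2\,d\mu_i\,d\mu_j .
$$
Averaging over $i,j$ gives $\mathcal V(X)\le2\iint k^2\,d\mu_A\,d\mu_A$. Both variance bounds in (9) now follow from (12).

The first bound in (10) follows from $|k|\le|h|$. For the second, Lemma 6(i) and (ii) give $|s-t|\,|\psi|\le2\pi/\ell$, and hence $|x-y|\,|\psi(x,y)|\le2\pi/\ell$. In an eigenbasis, $[A,S]_{ij}=(\lambda_i-\lambda_j)S_{ij}$. Therefore
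$$
\|k\{A\}([A,S])\|_F\le\frac{2\pi}{\ell}\|h\|_\infty\|S\|_F ,
$$
and the triangle inequality completes the proof. ∎

Corollary 3 follows from Theorem 2 and Lemma 7, since $\lceil(m-1)/2\rceil\le m-2\lfloor m/4\rfloor$.

*Proof of Theorem 4.* We have $\ell\le N$ and $\deg h_1\le\ell=m-N-\ell$, so Theorem 2 gives the bias bound. By (1), (3) and (4),
$$
\lim_{n\to\infty}\mathcal V(X)=\iint h_1(x,y)^2\,w(x)w(y)\,\psi(x,y)^2\,d\omega(x)\,d\omega(y).
$$
As $m\to\infty$, we have $N/m\to1$, $\ell^2/N\to\infty$, and $h_1\to F$ uniformly. By Lemma 6(iii), replacing $h_1$ by $F$ changes the integral by $o(1/m)$. Now apply Lemma 6(iv) with $\Xi(x,y)=F(x,y)^2w(x)w(y)$. ∎

### A.4 Reduction of adaptive algorithms to polynomial subspaces

Let $\Pi_m^m$ be the space of $\mathbb R^m$-valued polynomials of degree at most $m$, and identify $\mathbb R^m$ with the constants. Call a subspace $\mathcal P\subset\Pi_m^m$ *reachable* if
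$$
\mathcal P=\mathbb R^m+\operatorname{span}\{x\xi_1,\dots,x\xi_m\},\qquad
\xi_j\in\mathbb R^m+\operatorname{span}\{x\xi_i:i<j\}. \tag{13}
$$
We write $P_{\mathcal U}$ for the orthogonal projection onto a subspace $\mathcal U$. For a bounded function $\eta$, acting by multiplication on $L^2(\mu;\mathbb R^m)$, define
$$
\Gamma(\eta)=\sup_{\mathcal P\text{ reachable}}\|P_{\mathcal P}\,\eta\,P_{\mathcal P}\|_F .
$$

We use the standard conditioning property of Haar matrices [17, 18]. Suppose that $O$ is queried adaptively through products with $O$ and $O^\top$. The queries and answers specify $O$ on a subspace $\mathcal Y$. Conditionally on them, the restriction of $O$ to $\mathcal Y^\perp$ is uniformly distributed among the isometries onto $(O\mathcal Y)^\perp$.

**Lemma 8 (Testing against a spectral function).** *Let $\eta$ be real and bounded on $\mathcal I$, continuous on $(-1,1)$, and satisfy $\int\eta\,d\mu=0$. If $\mathcal V_\infty$ and $\beta$ are finite, then*
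$$
\int f'\eta\,d\mu\le\Gamma(\eta)\sqrt{\mathcal V_\infty}+\beta\|\eta\|_{L^2(\mu)} .
$$

*Proof.* Write $\Lambda=\Lambda_n$ and assume $n>2m$. Put
$$
\bar\eta_n=n^{-1}\operatorname{tr}\eta(\Lambda),\qquad M=\eta(\Lambda)-\bar\eta_nI,\qquad H=OMO^\top .
$$
The function $\eta$ is continuous $\mu$-almost everywhere, so $\bar\eta_n\to0$. The matrix $H$ is a function of $A$ and has trace zero.

Regard the product $Ax_j$ as two queries: first $y_j=O^\top x_j$, and then $O(\Lambda y_j)$. Let $\mathcal G_j$ be the $\sigma$-field generated by the seed and the first $j$ such pairs. These specify $O$ on
$$
\mathcal Y_j=\operatorname{span}\{y_i,\Lambda y_i:i\le j\}.
$$

*Step 1: the explored subspace.* Given $\mathcal G_{j-1}$, the vector $y_j$ is a known element of $\mathcal Y_{j-1}$ plus a known multiple of a uniform unit vector in $\mathcal Y_{j-1}^\perp$. We may generate this unit vector as the normalized projection of a fresh standard Gaussian vector $z_j$. This does not change the law of the process. By induction,
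$$
y_j\in\operatorname{span}\{z_1,\dots,z_j\}+\operatorname{span}\{\Lambda y_i:i<j\}.
$$
For $\xi=(\xi^{(1)},\dots,\xi^{(m)})\in\Pi_m^m$, set $\mathcal Z\xi=\sum_j\xi^{(j)}(\Lambda)z_j$. Then $\mathcal Y_m\subset\mathcal Z\mathcal P$ for some random reachable $\mathcal P$.

Fix $\xi,\xi'\in\Pi_m^m$ and $\chi\in\{1,\eta\}$. The quadratic form $n^{-1}(\mathcal Z\xi)^\top\chi(\Lambda)\mathcal Z\xi'$ in the independent Gaussian vectors $z_j$ has mean $\int\chi\,\xi^\top\xi'\,d\mu_A$ and variance $O(1/n)$. It therefore converges in probability to $\int\chi\,\xi^\top\xi'\,d\mu$.

The space $\Pi_m^m$ is finite-dimensional, and the $L^2(\mu)$ inner product is definite on it. The convergence is thus uniform on its unit ball. Consequently,
$$
\sup_{\mathcal P\subset\Pi_m^m}\Bigl|\,\|P_{\mathcal Z\mathcal P}MP_{\mathcal Z\mathcal P}\|_F-\|P_{\mathcal P}\eta P_{\mathcal P}\|_F\Bigr|\to0\quad\text{in probability}.
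$$
These norms are bounded uniformly in $n$. Compression to a smaller subspace cannot increase the Frobenius norm, so
$$
\limsup_{n\to\infty}\mathbb E\|P_{\mathcal Y_m}MP_{\mathcal Y_m}\|_F^2\le\Gamma(\eta)^2 . \tag{14}
$$

*Step 2: conditional expectation.* Let $P$ be the projection onto $O\mathcal Y_m$. Averaging over the unexplored part of $O$ removes the off-diagonal blocks of $H$ and makes the complementary block scalar. Since $\operatorname{tr}H=0$,
$$
\mathbb E[H\mid\mathcal G_m]=PHP-\frac{\operatorname{tr}(PH)}{n-\operatorname{rank}P}\,(I-P).
$$
As $\operatorname{rank}P\le2m$, the last term has squared Frobenius norm $O(1/n)$. The output $X$ is $\mathcal G_m$-measurable. Cauchy–Schwarz and (14) therefore give
$$
\mathbb E\operatorname{tr}(XH)=\mathbb E\operatorname{tr}\bigl(X\,\mathbb E[H\mid\mathcal G_m]\bigr)\le\bigl(\mathbb E\|X\|_F^2\bigr)^{1/2}\bigl(\Gamma(\eta)+o(1)\bigr).
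$$

*Step 3: comparison with the mean.* Conditioning on $A$ instead gives
$$
\frac1n\mathbb E\operatorname{tr}(XH)=\frac1n\mathbb E\operatorname{tr}\bigl(\mathbb E[X\mid A]\,H\bigr)\ge\int f'\eta\,d\mu-\beta\|\eta\|_{L^2(\mu)}-o(1).
$$
Finally, $\mathbb E\|X\|_F^2=\mathbb E\|X-\mathbb E[X\mid A]\|_F^2+O(n)$, because $\beta$ is finite. Combining the two inequalities and taking the lower limit proves the lemma. ∎

### A.5 Compression to a reachable subspace

Norms and inner products on the circle use the measure $ds/2\pi$. Call a real trigonometric polynomial $D$ *admissible* if
$$
\tfrac12\bigl(D(s)^2+D(-s)^2\bigr)\le w(\cos s)\quad\text{for all }s .
$$
Let $\phi$ be a bounded real function on the circle, continuous except possibly at $0$ and $\pi$. Under the hypothesis of Theorem 5, $w>0$ on $(-1,1)$. We can therefore define $\eta$ by $\eta(\pm1)=0$ and
$$
\eta(\cos s)\,w(\cos s)=\tfrac12\bigl(\phi(s)D(s)^2+\phi(-s)D(-s)^2\bigr),\qquad0<s<\pi . \tag{15}
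$$
For admissible $D$, the function $\eta$ is bounded by $\|\phi\|_\infty$ and continuous on $(-1,1)$.

**Lemma 9 (Compression bound).** *Let $D$ be admissible of degree at most $R$, and let $\eta$ be given by (15). Then*
$$
\Gamma(\eta)^2\le(2R+3)\,m\,\|\phi\|^2 .
$$
*If the Fourier coefficients of $\phi$ vanish for $|j|\le2R$, then*
$$
\Gamma(\eta)^2\le2m\,\|\phi\|^2 .
$$

*Proof.* Fix a reachable $\mathcal P$ and complexify it. Put $\zeta=e^{\mathrm is}$. Let $L^2$ denote the square-integrable $\mathbb C^m$-valued functions on the circle, and let $H^2$ be the subspace with only nonnegative frequencies.

Define $\iota:\mathcal P\to L^2$ by $(\iota\xi)(s)=D(s)\xi(\cos s)$. Admissibility makes $\iota$ a contraction, and (15) gives $\langle\eta\xi,\xi'\rangle_{L^2(\mu)}=\langle\phi\,\iota\xi,\iota\xi'\rangle$. Hence
$$
\|P_{\mathcal P}\eta P_{\mathcal P}\|_F\le\|P_{\mathcal S}\phi P_{\mathcal S}\|_F\quad\text{for every subspace }\mathcal S\supset\iota\mathcal P. \tag{16}
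$$

*Step 1: construction of $\mathcal S$.* Write $\xi(\cos s)=\sum_j\hat\xi_j\zeta^j$, and set $\xi^+=\sum_{j\ge0}\hat\xi_{j+1}\zeta^j$. Constants have $\xi^+=0$. Let $B$ be the backward shift on $H^2$, the adjoint of multiplication by $\zeta$. From $2x=\zeta+\zeta^{-1}$ we obtain
$$
2B(x\xi)^+=\xi^++B^2\xi^+ .
$$
Let $\mathcal K_j=\operatorname{span}\{(x\xi_i)^+:i\le j\}$, with $\mathcal K_0=\{0\}$. By (13), $\xi_j^+\in\mathcal K_{j-1}$. The displayed identity then shows by induction that each $\mathcal K_j$ is $B$-invariant. Thus $\mathcal K=\mathcal K_m$ is $B$-invariant, has dimension at most $m$, and contains $\xi^+$ for every $\xi\in\mathcal P$.

Let $\mathcal S_+=\zeta^{R+1}\mathcal K$, and let $\mathcal S_-$ be its image under $s\mapsto-s$. Let $\mathcal S_0$ consist of all $\mathbb C^m$-valued trigonometric polynomials of degree at most $R$. Set
$$
\mathcal S=\mathcal S_-\oplus\mathcal S_0\oplus\mathcal S_+,\qquad\dim\mathcal S\le(2R+3)m .
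$$
For $\xi\in\mathcal P$, the part of $\iota\xi$ with frequencies above $R$ is
$$
\zeta^{R+1}\sum_{|j|\le R}\hat D_j\,B^{R-j}\xi^+\in\mathcal S_+ .
$$
The same computation with $D(-s)$ places the part with frequencies below $-R$ in $\mathcal S_-$. Hence $\iota\mathcal P\subset\mathcal S$.

*Step 2: the compressed shift is nilpotent.* We have $L^2=\mathcal N_-\oplus\mathcal S\oplus\mathcal N_+$, where $\mathcal N_+=\zeta^{R+1}(H^2\ominus\mathcal K)$ and $\mathcal N_-$ is its reflection. Since $\mathcal K$ is $B$-invariant,
$$
\zeta\mathcal N_+\subset\mathcal N_+,\qquad\zeta^{-1}\mathcal N_-\subset\mathcal N_- .
$$
The second inclusion implies $\zeta\mathcal S\subset\mathcal S\oplus\mathcal N_+$. By induction, the contraction $Z=P_{\mathcal S}\zeta|_{\mathcal S}$ therefore satisfies
$$
Z^j=P_{\mathcal S}\zeta^j|_{\mathcal S},\qquad j\ge0 .
$$
The elements of $\mathcal S$ have bounded degree, so $Z$ is nilpotent.

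*Step 3: invariant subspaces are equidistributed on the circle.* Let $\mathcal R\subset\mathcal S$ be $Z$-invariant, with orthonormal basis $\{v_i\}$. For $j\ge1$,
$$
\int\zeta^j\sum_i|v_i(s)|^2\,\frac{ds}{2\pi}=\sum_i\langle Z^jv_i,v_i\rangle=\operatorname{tr}\bigl((Z|_{\mathcal R})^j\bigr)=0 .
$$
The real function $\sum_i|v_i(s)|^2$ is therefore the constant $\dim\mathcal R$. For every bounded scalar function $\chi$, it follows that
$$
\|P_{\mathcal S}\chi|_{\mathcal R}\|_F^2\le\sum_i\|\chi v_i\|^2=\dim\mathcal R\cdot\|\chi\|^2 . \tag{17}
$$
Taking $\mathcal R=\mathcal S$ and $\chi=\phi$, and using (16), proves the first bound.

*Step 4: high frequencies.* Suppose now that the coefficients of $\phi$ vanish for $|j|\le2R$. Only finitely many coefficients affect $P_{\mathcal S}\phi P_{\mathcal S}$, and discarding the others does not increase $\|\phi\|$. We may thus assume that
$$
\phi=2\operatorname{Re}\bigl(\zeta^{2R+1}p(\zeta)\bigr),\qquad\|\phi\|^2=2\|p\|^2,
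$$
for a polynomial $p$. The compression of $\phi$ to $\mathcal S$ is $Y+Y^*$, where $Y=p(Z)Z^{2R+1}$. Since $Y$ is nilpotent, $\operatorname{tr}Y^2=0$, and so $\|Y+Y^*\|_F^2=2\|Y\|_F^2$.

Let $\mathcal R$ be the range of $Z^{2R+1}$, which is $Z$-invariant. Multiplication by $\zeta^{2R+1}$ moves $\mathcal S_0\oplus\mathcal S_+$ to frequencies above $R$. Hence $Z^{2R+1}$ maps this space into $\mathcal S_+$, and
$$
\dim\mathcal R\le\dim\mathcal S_++\dim\mathcal S_-\le2m .
$$
Since $Z$ is a contraction, (17) gives
$$
2\|Y\|_F^2\le2\|p(Z)|_{\mathcal R}\|_F^2\le4m\|p\|^2=2m\|\phi\|^2 .
$$
Together with (16), this proves the second bound. ∎

### A.6 Proof of Theorem 5

We may assume that $\mathcal V_\infty$ and $\beta$ are finite.

*Part (a).* Write $\Sigma_0=\Sigma_0(f')$, which we may assume positive, and let $\alpha$ attain the minimum defining it. Set $\eta=(f'-\alpha)w$ on $(-1,1)$ and $\eta(\pm1)=0$. Minimality of $\alpha$ gives $\int\eta\,d\mu=0$. Hence
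$$
\int f'\eta\,d\mu=\|\eta\|_{L^2(\omega)}^2=\Sigma_0^2,\qquad\|\eta\|_{L^2(\mu)}\le\|w\|_\infty^{1/2}\Sigma_0 .
$$
The polynomial $D(s)=\sqrt{c_1}\sin^rs$ is admissible of degree $r$. The function $\phi(s)=\eta(\cos s)w(\cos s)/D(s)^2$ is bounded, satisfies (15), and has $\|\phi\|\le(c_2/c_1)\Sigma_0$. Lemmas 8 and 9 give
$$
\Sigma_0^2\le\frac{c_2}{c_1}\,\Sigma_0\sqrt{(2r+3)\,m\,\mathcal V_\infty}+\beta\|w\|_\infty^{1/2}\Sigma_0 .
$$
Dividing by $\Sigma_0$ proves (a).

*Part (b).* To obtain the sharp constant, we choose $D$ concentrated on the upper half of the circle. Functions on $\mathcal I$ are evaluated at $\cos s$ throughout.

Fix $0<\epsilon<1/5$. By the endpoint condition, there is a compact interval $J\subset(0,\pi)$ such that
$$
\frac1\pi\int_Jg_k^2\,ds\ge(1-\epsilon)^2\quad\text{for all }k .
$$
Choose a continuous function $0\le\chi\le1$ on the circle that equals one on $J$ and has compact support in $(0,\pi)$. Put $D_0=(1-\epsilon)\chi\sqrt{2w}$.

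The function $D_0/\sin^rs$, extended by zero, is continuous. Approximate it within $\epsilon\sqrt{c_1}$ by a real trigonometric polynomial, and multiply the approximation by $\sin^rs$. This gives a real trigonometric polynomial $D$, of some degree $R$, with $|D-D_0|\le\epsilon\sqrt w$.

At most one of $D_0(s)$ and $D_0(-s)$ is nonzero, so
$$
\Bigl(\tfrac12\bigl(D(s)^2+D(-s)^2\bigr)\Bigr)^{1/2}\le(1-\epsilon)\sqrt w+\epsilon\sqrt w=\sqrt w .
$$
Thus $D$ is admissible, and in particular $D^2\le2w$. On $J$ we also have $D^2\ge2(1-2\epsilon)^2w$. The polynomial $D$ does not depend on $k$, on $m$, or on the algorithm.

Let $\phi_k$ be $f_k'D^2$ with its frequencies $|j|\le2R$ removed, and define $\eta_k$ from $\phi_k$ by (15). Since $D^2$ has degree at most $2R$,
$$
\int\eta_k\,d\mu=\langle\phi_k,D^2\rangle=0,\qquad
\int f_k'\eta_k\,d\mu=\langle\phi_k,f_k'D^2\rangle=\|\phi_k\|^2 .
$$
Cauchy–Schwarz in (15), together with admissibility, gives
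$$
\|\eta_k\|_{L^2(\mu)}^2\le\|\phi_kD\|^2\le2\|w\|_\infty\|\phi_k\|^2 .
$$
Lemma 8 and the second bound of Lemma 9 now yield
$$
\frac{\|\phi_k\|}{\sqrt2}\le\sqrt{m\,\mathcal V_\infty}+\beta\|w\|_\infty^{1/2}. \tag{18}
$$

It remains to bound $\|\phi_k\|$ from below. We have $f_k'D^2/\Sigma(f_k')=g_kD^2/w$. Integrating over $J$ alone gives
$$
\|g_kD^2/w\|\ge\sqrt2\,(1-2\epsilon)^2(1-\epsilon)\ge\sqrt2\,(1-5\epsilon).
$$
The function $D^2/w$ is bounded and $g_k\to0$ weakly. Each of the $4R+1$ removed Fourier coefficients of $g_kD^2/w$ therefore tends to zero. Hence
$$
\|\phi_k\|\ge\sqrt2\,(1-6\epsilon)\,\Sigma(f_k')
$$
for all $k$ beyond a threshold that is independent of $m$ and of the algorithm. Since $\epsilon$ was arbitrary, (18) proves (b). ∎
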